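\documentclass[a4paper,10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=3cm]{geometry}
\usepackage{hyperref}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\K}{\mathbb{K}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\B}{\mathcal{B}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{trace}
\DeclareMathOperator{\sv}{sv}
\DeclareMathOperator{\spn}{span}

\title{A Least Squares Proof of the Cone Property\\ for Squared Singular Values in the Tensor Train Format}
\author{Claude}
\date{Autonomous unpublished manuscript}

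\begin{document}
\maketitle

\begin{abstract}
The tensor train (TT-)format assigns $d-1$ tuples of singular values to a tensor of order $d$.
Kr\"amer showed that, for any fixed mode sizes, the squares of the attainable values form a closed, convex, polyhedral cone, which is the same for real and complex tensors.
His proof rests on the solution of Horn's problem by honeycombs. Other known routes lead through symplectic geometry, invariant theory or operator scaling.

We give a short, self-contained proof. After a reduction to order three, we fit a real tensor to the prescribed values in the least squares sense.
If the residual is not zero, then its positive eigenvalues single out one of finitely many linear inequalities.
The first order optimality condition shows that the prescribed values violate this inequality. The second order condition implies that every tensor of the given size, real or complex, satisfies it.
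\end{abstract}

\section{Introduction}\label{sec:intro}

Consider a tensor $A\in\K^{n_1\times\ldots\times n_d}$ of order $d\geq2$ over $\K=\R$ or $\K=\C$.
Reading its first $\mu$ indices as a row index and the others as a column index, both in co-lexicographic order, gives the matricizations
\[
 A^{[\mu]}\in\K^{n_1\cdots n_\mu\,\times\,n_{\mu+1}\cdots n_d},\qquad \mu=1,\ldots,d-1,
\]
on which the tensor train format \cite{Os} is built. Their singular values $\sv(A^{[\mu]})$ are the \emph{TT-singular values} of $A$.
We pad them with zeros and regard them as elements of the set $\D$ of weakly decreasing, nonnegative sequences of finite support.
The number of nonzero entries of $\gamma\in\D$ is written $\deg(\gamma)$. Squares and roots of sequences are taken entry-wise.

\begin{definition}[TT-feasibility \cite{Kr}]
A list $\sigma=(\sigma^{(1)},\ldots,\sigma^{(d-1)})\in\D^{d-1}$ is \emph{feasible for $n\in\N^d$ over $\K$} if some $A\in\K^{n_1\times\ldots\times n_d}$ satisfies $\sv(A^{[\mu]})=\sigma^{(\mu)}$ for all $\mu$.
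We denote the set of squares $\sigma^2$ of such lists by $\mathcal F^2_\K(n)$.
\end{definition}

The sizes of the matricizations and their common Frobenius norm force
\begin{equation}\label{eq:basic}
 \deg(\sigma^{(\mu)})\leq\min(n_1\cdots n_\mu,\ n_{\mu+1}\cdots n_d),\qquad
 \|\sigma^{(1)}\|_2^2=\ldots=\|\sigma^{(d-1)}\|_2^2 .
\end{equation}
These conditions confine $\sigma^2$ to a vector space of finite dimension.

\subsection{Overview of results}

Our aim is an elementary proof of the main theorem of \cite{Kr}, found there in Corollaries 5.1 and 5.2 and, for the choice of field, in Theorem 4.8.

\begin{theorem}[Cone property]\label{thm:main}
Let $d\geq2$ and $n\in\N^d$. Then $\mathcal F^2_\R(n)=\mathcal F^2_\C(n)$, and this set is a closed, convex, polyhedral cone.
Within $\D^{d-1}$, it is described by \eqref{eq:basic} and finitely many inequalities between neighbors, each of the form
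\begin{equation}\label{eq:shape}
 \sum_{i\in J}\big(\sigma^{(\mu-1)}_i\big)^2\leq\sum_{j\in J'}\big(\sigma^{(\mu)}_j\big)^2
\end{equation}
with $2\leq\mu\leq d-1$ and finite sets $J,J'\subset\N$.
In particular, $\sqrt{\sigma^2+\tau^2}$ is feasible for $n$ whenever $\sigma$ and $\tau$ are.
\end{theorem}

For $d=3$, we write down a finite list of inequalities and show that they are necessary over $\C$ and sufficient over $\R$.
This yields convexity, polyhedrality and independence of the field at once.
Beyond linear algebra, we use a Taylor expansion, the implicit function theorem and the extension of field embeddings into $\C$.
Repeated, vanishing and irrational singular values are all covered by the same argument.

\subsection{Other proofs and related results}\label{sec:history}

Feasibility of singular values was first studied for the Tucker format by Hackbusch and Uschmajew \cite{HU}.
For the TT-format, Kr\"amer \cite{Kr} reduces the question to order three by a standard representation and translates it into two coupled eigenvalue problems for sums of Hermitian matrices.
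He then applies the honeycomb theorem of Knutson and Tao \cite{KT}, and \cite[Theorem 3]{Fu} for the real case.
These two results already contain the convexity and the field independence for sums of matrices.
The recent treatment of honeycombs in \cite[Section 7.1]{MPW} in turn takes convexity from symplectic geometry.

The problem in order three is a quantum marginal problem, analyzed by Daftuar and Hayden \cite{DH} with Schubert calculus.
Its cone property is a case of the convexity theorems of Kirwan \cite{Ki} and Mumford \cite[Appendix]{Ne}, and field independence is a case of a theorem of O'Shea and Sjamaar \cite{OS}.
Inequalities of the shape \eqref{eq:shape} are known as well.
Franks \cite{Fr} obtains them for operator scaling by a reduction to a theorem of Gurvits.
Baldoni, Vergne and Walter \cite{BVW} and Bertozzi and Reineke \cite{BR} describe them recursively for quivers, building on invariant theory and on the work of King \cite{Kg}.

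Two works are closest to our argument.
Vergne and Walter \cite[Section 3.2]{VW}, following Ressayre \cite{Re}, characterize the inequalities of a moment cone by the surjectivity of a tangent map, which they derive from a Hessian at a facet.
Our Definition \ref{def:adm} is a version of their condition. Proposition \ref{prop:nec} corresponds to their Proposition 3.13, which they prove with lowest weight vectors.
Paradan \cite[Section 3.3]{Pa1} obtains such an inequality from the point of the moment polytope nearest to a given point, by means of the Kirwan--Ness stratification; see \cite{Pa2} for the real setting.
The idea of minimizing a squared distance of this kind goes back to \cite{Ki,Ne}.

Both of these approaches start from the convexity theorem.
Our contribution is to carry out the second order computation directly at a real least squares minimizer.
Then no convexity theorem, stratification or representation theory is needed, and the real case requires no further work.
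None of the results cited in this subsection is used in the proofs.

\subsection{Organization of the article}

Section \ref{sec:red} turns feasibility into one matrix equation per inner mode.
Section \ref{sec:pairs} decides when this equation is solvable.
Section \ref{sec:cones} deduces Theorem \ref{thm:main} and records the dimension of the cone in order three.

\section{Reduction to mode-wise matrix equations}\label{sec:red}

The following decoupling is due to \cite[Corollary 2.9]{Kr}. We prove it by gluing two tensors along a common matricization.

\begin{proposition}[Decoupling]\label{prop:dec}
Let $d\geq3$, $p_\mu:=n_1\cdots n_{\mu-1}$ and $q_\mu:=n_{\mu+1}\cdots n_d$.
A list $\sigma\in\D^{d-1}$ is feasible for $n$ over $\K$ if and only if $(\sigma^{(\mu-1)},\sigma^{(\mu)})$ is feasible for $(p_\mu,n_\mu,q_\mu)$ over $\K$ for $\mu=2,\ldots,d-1$.
\end{proposition}

\begin{proof}
By merging modes, the condition on the $\mu$-th pair says that some tensor of size $n$ realizes $\sigma^{(\mu-1)}$ and $\sigma^{(\mu)}$. It is therefore necessary.

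Conversely, suppose inductively that $A$ realizes $\sigma^{(1)},\ldots,\sigma^{(\mu-1)}$, and let $B$ realize $\sigma^{(\mu-1)}$ and $\sigma^{(\mu)}$.
The SVD gives unitary matrices $U,W$ over $\K$ with $A^{[\mu-1]}W=UB^{[\mu-1]}$.
Let $T$ be the tensor for which $T^{[\mu-1]}$ equals this matrix. With identity matrices of suitable sizes,
\[
 T^{[\nu]}=A^{[\nu]}(W\otimes\mathrm{Id})\quad(\nu\leq\mu-1),\qquad T^{[\mu]}=(\mathrm{Id}\otimes U)B^{[\mu]}.
\]
Hence $T$ realizes $\sigma^{(1)},\ldots,\sigma^{(\mu)}$.
\end{proof}

Until the end of Section \ref{sec:pairs}, we fix mode sizes $(p,m,q)$ and a pair $(\gamma,\theta)\in\D^2$ that meets the necessary conditions
\begin{equation}\label{eq:pair}
 \deg(\gamma)\leq p,\qquad\deg(\theta)\leq q,\qquad\|\gamma\|_2=\|\theta\|_2 .
\end{equation}
To treat both tuples at once, we set $s:=p+q$ and
\begin{equation}\label{eq:c}
 c:=(\gamma_1^2,\ldots,\gamma_p^2,-\theta_q^2,\ldots,-\theta_1^2)\in\R^s,\qquad C:=\diag(c).
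\end{equation}
The vector $c$ is weakly decreasing and has sum zero.
An $s\times s$ matrix is called \emph{block diagonal} if it is so with blocks of sizes $p$ and $q$.
We write $[X,Y]=XY-YX$ and denote the conjugate transpose by ${}^*$.

Let $V_\K$ be the space of all tuples $N=(N_1,\ldots,N_m)$ of $s\times s$ matrices of the form
\[
 N_k=\begin{pmatrix}0&0\\T_k^*&0\end{pmatrix},\qquad T_k\in\K^{p\times q},
\]
and define
\[
 \Phi(N):=\sum_{k=1}^m[N_k^*,N_k]=\begin{pmatrix}\sum_kT_kT_k^*&0\\0&-\sum_kT_k^*T_k\end{pmatrix}.
\]
Up to sign, this is the moment map of \cite{Kg}.
Products of a matrix with a tuple are taken component-wise, and matrices and tuples carry the Frobenius inner product and norm.
Multiplication by a block diagonal matrix from either side preserves $V_\K$, and
\begin{equation}\label{eq:equiv}
 \Phi(QNQ^*)=Q\,\Phi(N)\,Q^*\qquad\text{for block diagonal, unitary }Q.
\end{equation}

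\begin{lemma}[Equivalence to a matrix equation]\label{lem:eq}
The pair $(\gamma,\theta)$ is feasible for $(p,m,q)$ over $\K$ if and only if $\Phi(N)=C$ for some $N\in V_\K$.
\end{lemma}

\begin{proof}
Let $T\in\K^{p\times m\times q}$ have the slices $T_k=T(\cdot,k,\cdot)$. Then
$T^{[1]}(T^{[1]})^*=\sum_kT_kT_k^*$ and $(T^{[2]})^*T^{[2]}=\sum_kT_k^*T_k$.
So $T$ realizes the pair exactly when each block of $\Phi(N)$ has the same eigenvalues as the corresponding block of $C$.
By \eqref{eq:equiv}, both blocks can be diagonalized with their eigenvalues in any order.
\end{proof}

\begin{remark}[Outer mode sizes]
If $\Phi(N)=C$ and $c_i=0$, then row $i$ and column $i$ of every $N_k$ vanish. Such rows and columns can be removed or inserted.
So feasibility of a pair does not depend on the choice of $p\geq\deg(\gamma)$ and $q\geq\deg(\theta)$. In \cite{Kr}, the smallest choice is used.
\end{remark}

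\section{Feasibility of pairs}\label{sec:pairs}

For $I\subset\{1,\ldots,s\}$, let $E_I:=\spn\{e_i\mid i\in I\}$. The tuples that leave $E_I$ invariant form the subspace
\[
 V^I_\K:=\{M\in V_\K\mid (M_k)_{ji}=0\text{ for all $k$ and all }i\in I,\ j\notin I\}.
\]
Let $\B_\K$ be the space of block diagonal, upper triangular matrices over $\K$.

\begin{definition}[Admissible sets]\label{def:adm}
The set $I$ is \emph{admissible} if there is an $N\in V^I_\R$ with
\begin{equation}\label{eq:adm}
 V^I_\R+\{[Z,N]\mid Z\in\B_\R\}=V_\R .
\end{equation}
\end{definition}

Which of the $2^s$ subsets are admissible depends only on $(p,m,q)$.

\begin{theorem}[Inequalities for pairs]\label{thm:pairs}
Let $(\gamma,\theta)\in\D^2$ satisfy \eqref{eq:pair}, and let $c$ be as in \eqref{eq:c}. The following are equivalent:
\begin{enumerate}
 \item[(a)] The pair is feasible for $(p,m,q)$ over $\R$.
 \item[(b)] The pair is feasible for $(p,m,q)$ over $\C$.
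 \item[(c)] Every admissible set $I$ satisfies $\sum_{i\in I}c_i\leq0$.
\end{enumerate}
\end{theorem}

For example, let $r\leq p$ and $mr\leq q$, and let $I$ consist of the first $r$ and the last $mr$ indices.
Choose $N$ such that the columns $N_ke_i$, $i\leq r$, $k\leq m$, are the last $mr$ unit vectors and all other columns vanish.
The matrices $Z=e_je_\ell^T$ with $p<j\leq s-mr<\ell$ then supply all directions missing from $V^I_\R$.
So $I$ is admissible, and (c) contains the Ky Fan type inequality $\sum_{i\leq r}\gamma_i^2\leq\sum_{j\leq mr}\theta_j^2$ known from \cite{DH,Kr}.

The theorem follows from the next two propositions.

\subsection{Necessity over the complex numbers}

\begin{proposition}[Necessary inequalities]\label{prop:nec}
If $I$ is admissible, then
\begin{equation}\label{eq:nec}
 \sum_{i\in I}c_i\leq\sqrt s\,\|C-\Phi(G)\|\qquad\text{for all }G\in V_\C .
\end{equation}
\end{proposition}

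The proof combines a trace estimate in the manner of Hersch and Zwahlen \cite{HZ} with the classical use of generic points.

\begin{proof}
Let $\mathcal O_\K:=\{gMg^{-1}\mid g\in\B_\K\text{ invertible},\ M\in V^I_\K\}$.
By continuity, it suffices to prove \eqref{eq:nec} on $\mathcal O_\C$ and to show that this set is dense in $V_\C$.

\smallskip\noindent\emph{The estimate.}
Let $G=gMg^{-1}\in\mathcal O_\C$, and let $P$ be the orthogonal projector onto $gE_I$.
This subspace is invariant under each $G_k$. Hence $\|G_kP\|=\|PG_kP\|\leq\|PG_k\|$ and
\[
 \tr(P\,\Phi(G))=\sum_k\big(\|G_kP\|^2-\|PG_k\|^2\big)\leq0 .
\]
Apply the Gram--Schmidt process to the vectors $ge_i$, $i\in I$, in increasing order of $i$.
Since $g$ is upper triangular, this gives an orthonormal basis $(u_i)_{i\in I}$ of $gE_I$ with $u_i\in\spn\{e_1,\ldots,e_i\}$.
Since $c$ is weakly decreasing, $u_i^*Cu_i\geq c_i$. Thus
\[
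 \sum_{i\in I}c_i\leq\tr(PC)\leq\tr\big(P(C-\Phi(G))\big)\leq\sqrt s\,\|C-\Phi(G)\| .
\]

\smallskip\noindent\emph{Density.}
Call a tuple \emph{generic} if its $mpq$ free entries are algebraically independent over $\Q$.
The other tuples lie in the zero sets of countably many nonzero polynomials, which have measure zero. So generic tuples are dense in $V_\R$ and in $V_\C$.

Take $N$ as in \eqref{eq:adm}. The differential of the real map $(g,M)\mapsto gMg^{-1}$ at $(\mathrm{Id},N)$ is $(Z,M)\mapsto[Z,N]+M$, which is onto $V_\R$.
By the implicit function theorem, $\mathcal O_\R$ has an interior point, and so it contains a generic tuple $G=gMg^{-1}$.

Let $G'\in V_\C$ be any generic tuple. Sending the entries of $G$ to those of $G'$ defines an embedding $\iota$ of the field $\Q(G)$ generated by these entries into $\C$.
It extends to the finitely generated field $\Q(g,M)\supset\Q(G)$, because $\C$ is algebraically closed and has infinite transcendence degree over $\Q$.
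Applied entry-wise, $\iota$ preserves zero entries, matrix products and inverses. Therefore $G'=\iota(g)\,\iota(M)\,\iota(g)^{-1}\in\mathcal O_\C$.
\end{proof}

\subsection{Sufficiency over the real numbers}

We now consider the least squares function
\[
 f:V_\R\to\R,\qquad f(N):=\|C-\Phi(N)\|^2 .
\]

\begin{proposition}[A residual yields a violated inequality]\label{prop:suf}
If $f$ has a local minimizer $N$ with $f(N)>0$, then $\sum_{i\in I}c_i>0$ for some admissible set $I$.
\end{proposition}

\begin{proof}
The residual $X:=C-\Phi(N)$ is nonzero, symmetric and block diagonal, and has trace zero. For $Y\in V_\R$ and $t\in\R$,
\begin{equation}\label{eq:exp}
 \Phi(N+tY)=\Phi(N)+t(S+S^T)+t^2\Phi(Y),\qquad S:=\sum_k[N_k^T,Y_k].
\end{equation}
The matrix $S$ is block diagonal and satisfies
\begin{equation}\label{eq:adj}
 \langle Z,S\rangle=-\langle[Z,N],Y\rangle\qquad\text{for all }Z\in\R^{s\times s}.
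\end{equation}

\smallskip\noindent\emph{First order: a set $I$ with positive sum.}
By \eqref{eq:exp} and \eqref{eq:adj}, the gradient of $f$ at $N$ is $4[X,N]\in V_\R$, and it vanishes.
So $X$ commutes with all $N_k$ and, by symmetry, with all $N_k^T$. Hence it commutes with $C=X+\Phi(N)$.

Within each of the two blocks, we can therefore diagonalize $X$ on each eigenspace of $C$, with eigenvalues in increasing order.
The orthogonal matrix $Q$ that does this is block diagonal and commutes with $C$, so conjugation by $Q$ preserves $f$.
After replacing $N$ by $QNQ^T$, we have $X=\diag(x)$ and
\begin{equation}\label{eq:ties}
 x_i\leq x_j\quad\text{whenever $i<j$ lie in the same block and $c_i=c_j$.}
\end{equation}

Set $I:=\{i\mid x_i>0\}$. This set is not empty, since $x\neq0$ has sum zero.
The orthogonal projector $P$ onto $E_I$ is a polynomial in $X$, so it commutes with all $N_k$ and $N_k^T$.
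It follows that $N\in V^I_\R$ and $\tr(P\,\Phi(N))=\sum_k\tr[N_k^T,PN_k]=0$. Thus
\[
 \sum_{i\in I}c_i=\sum_{i\in I}x_i>0 .
\]

\smallskip\noindent\emph{Second order: $I$ is admissible.}
Let $Y\in V_\R$ be orthogonal to the left-hand side of \eqref{eq:adm}. We have to show that $Y=0$.
Orthogonality to $V^I_\R$ means $Y=(\mathrm{Id}-P)YP$. As $P$ commutes with all $N_k^T$, also $S=(\mathrm{Id}-P)SP$.
By \eqref{eq:adj}, the block diagonal matrix $S$ is orthogonal to $\B_\R$, so it is strictly lower triangular.
An entry $S_{ji}$ can thus be nonzero only if $i<j$ lie in the same block, $i\in I$ and $j\notin I$. With \eqref{eq:ties}, we obtain
\begin{equation}\label{eq:signs}
 (Y_k)_{ji}\neq0\ \Rightarrow\ x_i>x_j,\qquad\quad
 S_{ji}\neq0\ \Rightarrow\ x_i>x_j\ \text{ and }\ c_i>c_j .
\end{equation}

This allows us to cancel the linear term $D:=S+S^T$ in \eqref{eq:exp} by a rotation.
Put $\Omega_{ji}=-\Omega_{ij}:=S_{ji}/(c_i-c_j)$ whenever $S_{ji}\neq0$, and let all other entries of $\Omega$ be zero.
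Then $\Omega$ is skew-symmetric and block diagonal, and $[\Omega,C]=D$. Hence
\[
 e^{t\Omega}Ce^{-t\Omega}=C+tD+\tfrac{t^2}{2}[\Omega,D]+O(t^3).
\]
Using \eqref{eq:equiv} and \eqref{eq:exp}, we find
\begin{align*}
 f\big(e^{-t\Omega}(N+tY)e^{t\Omega}\big)
 &=\big\|e^{t\Omega}Ce^{-t\Omega}-\Phi(N+tY)\big\|^2\\
 &=f(N)-2t^2\big\langle X,\ \Phi(Y)-\tfrac12[\Omega,D]\big\rangle+O(t^3).
\end{align*}
Since $N$ is a local minimizer, the inner product is at most zero. Written out in entries, this reads
\[
 \sum_{k,i,j}(x_i-x_j)\,(Y_k)_{ji}^2\ +\sum_{i,j:\ S_{ji}\neq0}\frac{x_i-x_j}{c_i-c_j}\,S_{ji}^2\ \leq\ 0 .
\]
By \eqref{eq:signs}, no term is negative, and each nonzero entry of $Y$ contributes a positive term. So $Y=0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:pairs}]
We use Lemma \ref{lem:eq}. The implication (a)$\Rightarrow$(b) is trivial, and (b)$\Rightarrow$(c) is Proposition \ref{prop:nec} for a solution of $\Phi(G)=C$.
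For (c)$\Rightarrow$(a), note that the first block of $\Phi(N)$ has trace $\|N\|^2$.
So $f(N)\to\infty$ as $\|N\|\to\infty$, and $f$ attains its minimum. By (c) and Proposition \ref{prop:suf}, this minimum is zero.
\end{proof}

\section{Cones of squared feasible values}\label{sec:cones}

\begin{proof}[Proof of Theorem \ref{thm:main}]
The conditions \eqref{eq:basic} are necessary, so let $\sigma\in\D^{d-1}$ satisfy them. If $d=2$, a real diagonal matrix realizes $\sigma$.
If $d\geq3$, each pair $(\sigma^{(\mu-1)},\sigma^{(\mu)})$ satisfies \eqref{eq:pair} for the sizes $(p_\mu,n_\mu,q_\mu)$.
By Proposition \ref{prop:dec} and Theorem \ref{thm:pairs}, $\sigma$ is feasible over $\K$ exactly when all these pairs satisfy the inequalities in (c).
There are finitely many such inequalities, they do not depend on $\K$, and by \eqref{eq:c} they have the form \eqref{eq:shape}.

In the finite dimensional space given by \eqref{eq:basic}, ordering and nonnegativity are likewise finitely many homogeneous linear inequalities in $\sigma^2$.
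So $\mathcal F^2_\R(n)=\mathcal F^2_\C(n)$ is a closed, convex, polyhedral cone. In particular, it is closed under addition.
\end{proof}

For completeness, we add the statement on the dimension from \cite[Corollary 5.1]{Kr}, using the same examples as that article.
It requires $m\geq2$, because $m=1$ forces $\gamma=\theta$.

\begin{corollary}[Dimension of the cone of pairs]
Let $m\geq2$. If $p\leq mq$ and $q\leq mp$, then the cone $\mathcal F^2_\K(p,m,q)$ has dimension $p+q-1$.
Otherwise, no feasible pair has $\deg(\gamma)=p$ and $\deg(\theta)=q$.
\end{corollary}

\begin{proof}
The second claim and the upper bound on the dimension follow from \eqref{eq:basic}. For the lower bound, assume $q\leq p\leq mq$ by symmetry.
Take integers $m\geq k_1\geq\ldots\geq k_q\geq0$ with sum $\ell\leq p$, and number the $\ell$ pairs $(h,j)$ with $1\leq h\leq k_j$.
Set $T(i,h,j)=1$ if $(h,j)$ is the $i$-th pair, and $T(i,h,j)=0$ otherwise.
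The rows of $T^{[1]}$ are orthogonal, and so are the columns of $T^{[2]}$. Hence $\gamma^2=e_1+\ldots+e_\ell$ and $\theta^2=k$.

For $2\leq j\leq q$, the choices $k=(2,1,\ldots,1,0,\ldots)$ and $k=(1,\ldots,1,0,\ldots)$ with sum $j$ give points of the cone that differ by $(0,e_1-e_j)$.
These $q-1$ differences, together with one point for each $\ell=1,\ldots,p$, are linearly independent.
\end{proof}

\section{Conclusions and outlook}

The cone property of squared TT-singular values, over both fields, follows from the two optimality conditions of a real least squares problem, a trace estimate and a density argument.
The proof also shows that, for a feasible pair, every local minimizer of $f$ solves $\Phi(N)=C$ exactly, since Proposition \ref{prop:suf} uses only local minimality.
This suggests descent methods for constructing tensors with prescribed singular values; we have not analyzed their convergence.

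The inequalities given by admissible sets may be redundant, and we do not offer an efficient way to list them.
For recursive descriptions we refer to \cite{BVW,BR}, and for a feasibility test by linear programming to the hives of \cite{Kr}.

\end{document}
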